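# On the coderivative criterion for the dual pair and supporting hyperplanes in Banach spaces

Claude

*Autonomous unpublished manuscript*

**MSC:** 49J53, 90C31, 90C48, 46B20, 52A07

**Keywords:** Infinite-dimensional programming; Dual pair; Lipschitz-like property; Coderivative; Support points; Separable quotients

**Abstract.** We determine the closed convex cones in Banach spaces over which the coderivative criterion characterizes the Lipschitz-like property of the primal, respectively the dual, feasible set mapping of every conic linear program. For the primal mapping, the condition is strictly weaker than sequential normal compactness and is equivalent to the validity of the Fritz John rule for all such programs. The obstruction is a one-sided form of a weak\* basic sequence, and we prove in ZFC that it occurs in the dual of every infinite-dimensional Banach space. Consequently, a Banach space is finite-dimensional if and only if every boundary point of every closed convex set is a support point. We also show that a Banach space, separable or not, is reflexive if and only if any two disjoint nonempty bounded closed convex sets can be separated by a closed hyperplane.

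## 1. Introduction

Let $X$ and $Z$ be real Banach spaces, $Q\subset X$ and $K\subset Z$ closed convex cones, and $A:X\to Z$ a bounded linear operator. Given $\overline b\in Z$ and $\overline c^*\in X^*$, consider the problem

$$P:\quad \operatorname{Sup}\ \langle \overline c^*,x\rangle\quad\text{s.t.}\quad \overline b-Ax\in K,\quad x\in Q,$$

and its dual in the sense of Kretschmer [1],

$$D:\quad \operatorname{Inf}\ \langle \mu,\overline b\rangle\quad\text{s.t.}\quad A^*\mu\in\overline c^*-Q^\circ,\quad \mu\in-K^\circ .$$

Perturbing $\overline b$ and $\overline c^*$ gives the *feasible set mappings*

$$\mathcal F_P(b):=\{x\in Q:\overline b+b-Ax\in K\},\qquad 
\mathcal F_D(c^*):=\{\mu\in-K^\circ:A^*\mu\in\overline c^*+c^*-Q^\circ\}.$$

The basic test for the stability of such a mapping $\mathcal M$ is the *coderivative criterion*

$$\mathcal M\text{ is Lipschitz-like around }(\widehat z,\widehat y)\iff D^*\mathcal M(\widehat z,\widehat y)(0)=\{0\}.\tag{1}$$

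Mordukhovich proved (1) for mappings with closed graph between finite-dimensional spaces [2]. In Asplund spaces it holds under partial sequential normal compactness [3, Theorem 4.10]. Cánovas et al. [4] obtained it for infinite linear inequality systems.

López, Ridolfi and Vera de Serio [5] considered the above pair with $Z=\ell_\infty(T)$ and $K=\ell_\infty(T)_+$. They established (1) for $\mathcal F_P$, and also for $\mathcal F_D$ when

$$\text{some } x^*\in X^* \text{ satisfies } \langle x^*,q\rangle\ge\|q\| \text{ for all } q\in Q\tag{2}$$

[5, Theorems 6 and 16]. They also showed that (1) can fail for $\mathcal F_D$ when $Q$ is the positive cone of $c_0$ [5, Remark 5]. Both of their positive results rest on an interior point, of $K$ in one case and of $Q^\circ$ in the other.

Our purpose is to find exactly which cones make (1) true for all the remaining data. Call a sequence of unit functionals *positively null* if bounded nonnegative combinations of its tails tend weak\* to zero (Definition 1). We prove the following.

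- The criterion holds for all the mappings $\mathcal F_P$ over $K$ if and only if $K^\circ$ contains no positively null sequence. The same condition governs the Fritz John rule (Theorem 9).
- The criterion holds for all the mappings $\mathcal F_D$ over $Q$ if and only if $Q\subset X^{**}$ contains no positively null sequence (Theorem 11).
- The dual of every infinite-dimensional Banach space contains a positively null sequence (Theorem 4). Hence the supporting hyperplane theorem for all closed convex sets, and the criterion (1) for all mappings with closed convex graph, each characterize finite-dimensional Banach spaces (Theorem 6).

The last item deserves comment. The usual counterexamples live in separable spaces (see, for instance, [3, Section 2.2]), and they lift to any space with an infinite-dimensional separable quotient. Related constructions appear in [6]. For systems of linear equations one cannot go further. Indeed, when $K=\{0\}$ and $Q=X$, the criterion says that an operator into $Z$ with dense range is onto. This is true for all operators exactly when $Z$ has no infinite-dimensional separable quotient [7]. According to the recent preprint [8], the assertion that every infinite-dimensional Banach space has such a quotient is independent of ZFC, relative to the consistency of a measurable cardinal. Once a conic constraint $x\in Q$ is allowed, our results decide the question in ZFC. To our knowledge, this was previously known only for spaces with a separable quotient. None of our proofs uses [8].

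The same sequences apply to separation. Tukey [9] found disjoint closed convex sets in Hilbert space that cannot be separated, and Klee [10] found bounded ones in every separable nonreflexive Banach space. Theorem 8 removes the separability assumption. Passing to a separable subspace does not suffice here, since a hyperplane containing that subspace separates the two sets.

The closest sufficient condition in the literature is sequential normal compactness (SNC); see [3], and [11] for convex sets in arbitrary Banach spaces. Its relation with interiority conditions is studied in [12,13]. Examples 1 and 2 show that SNC is not necessary for either mapping. As for the methods, Lemma 1 is the selection argument of Johnson and Rosenthal [14], and the proof of Theorem 4 builds on the Hagler–Johnson approach [15] to the Josefson–Nissenzweig theorem. The use of weak\* null sequences to build convex counterexamples is developed systematically in [16].

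Section 2 fixes the notation and Section 3 studies positively null sequences. Section 4 contains the support and separation theorems. Sections 5 and 6 treat the primal and the dual mapping.

## 2. Notation and basic definitions

All spaces are real Banach spaces, and $\mathbb B_Z$ is the closed unit ball of $Z$. We write $\operatorname{cone}\Omega$ for the set of finite nonnegative combinations of elements of $\Omega$. Interior, closure and boundary refer to the norm topology unless another one is named. Standard facts on Banach spaces can be found in [17,18].

For a nonempty convex set $\Omega\subset Z$ and $\widehat z\in\Omega$, put

$$\sigma_\Omega(g):=\sup_{z\in\Omega}\langle g,z\rangle,\qquad N(\widehat z;\Omega):=\{g\in Z^*:\sigma_\Omega(g)=\langle g,\widehat z\rangle\}.$$

The polar of a convex cone $K$ is $K^\circ:=N(0;K)$. The point $\widehat z$ is a *support point* of $\Omega$ if $N(\widehat z;\Omega)\ne\{0\}$. Two nonempty sets $C$ and $H$ can be *separated* if $\sup_Cg\le\inf_Hg$ for some $g\in Z^*\setminus\{0\}$. In both definitions the functional may be constant on the sets involved.

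Let $\mathcal M:Z\rightrightarrows Y$ have closed convex graph and let $(\widehat z,\widehat y)\in\operatorname{gph}\mathcal M$. The mapping is *Lipschitz-like* around $(\widehat z,\widehat y)$ if there are $\ell\ge0$ and neighborhoods $U$ of $\widehat z$ and $V$ of $\widehat y$ such that

$$\mathcal M(z)\cap V\subset\mathcal M(z')+\ell\|z-z'\|\mathbb B_Y\quad\text{for all }z,z'\in U.$$

Its *coderivative* is

$$D^*\mathcal M(\widehat z,\widehat y)(y^*):=\{g\in Z^*:(g,-y^*)\in N((\widehat z,\widehat y);\operatorname{gph}\mathcal M)\}.$$

Convexity of the graph gives

$$D^*\mathcal M(\widehat z,\widehat y)(0)=N(\widehat z;\operatorname{dom}\mathcal M)=N(\widehat z;\mathcal M^{-1}(\widehat y+\mathbb B_Y)).\tag{3}$$

The Robinson–Ursescu theorem, together with Robinson's lemma on the interior of a projection [19], gives

$$\mathcal M\text{ is Lipschitz-like around }(\widehat z,\widehat y)\iff\widehat z\in\operatorname{int}\operatorname{dom}\mathcal M\iff\widehat z\in\operatorname{int}\operatorname{cl}\mathcal M^{-1}(\widehat y+\mathbb B_Y).\tag{4}$$

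In particular, only the implication $\Leftarrow$ in (1) can fail.

## 3. Positively null sequences

**Definition 1.** A sequence $(g_n)$ of unit vectors in $Z^*$ is *positively null* if, for every $z\in Z$,

$$\rho_k(z):=\sup\{|\langle u,z\rangle|:u\in\operatorname{cone}\{g_n:n\ge k\},\ \|u\|\le1\}\longrightarrow0\quad(k\to\infty).$$

Equivalently, every bounded sequence $u_k\in\operatorname{cone}\{g_n:n\ge k\}$ is $w^*$-null. A positively null sequence is $w^*$-null, and its subsequences are positively null.

**Lemma 1.** *Every $w^*$-null sequence of unit vectors in $Z^*$ has a subsequence $(g_n)$ with the following properties.*

(a) *There is $v\in\mathbb B_Z$ such that $4^{-n}/8\le\langle g_n,v\rangle\le2\cdot4^{-n}$ for all $n$.*

(b) *If $(a_n)$ is a bounded real sequence and the sums $s_m:=\sum_{n\le m}a_ng_n$ converge weak\* to $u$, then $\|s_m\|\le3\|u\|$ and $|a_m|\le5\|u\|$ for all $m$.*

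**Proof.** Choose inductively the terms $g_n$ and finite sets $\emptyset=V_0\subset V_1\subset\dots\subset\mathbb B_Z$ so that

$$|\langle g_n,z\rangle|\le32^{-n}\quad(z\in V_{n-1}),\qquad \|s\|\le2\max_{z\in V_n}\langle s,z\rangle\quad(s\in\operatorname{span}\{g_1,\dots,g_n\}).$$

(a) Pick $z_n\in V_n$ with $\langle g_n,z_n\rangle\ge1/2$ and put $v:=\sum_m4^{-m}z_m$. In $\langle g_n,v\rangle$, the term $m=n$ lies between $4^{-n}/2$ and $4^{-n}$. The other terms contribute at most $32^{-n}/3+4^{-n}/3\le\frac38\,4^{-n}$ in absolute value.

(b) Let $a:=\sup_n|a_n|$. Evaluating $s_m=u-\sum_{n>m}a_ng_n$ on $V_m$ gives

$$\|s_m\|\le2\|u\|+2a\sum_{n>m}32^{-n}\le2\|u\|+\frac a{100}.$$

Since $|a_m|=\|s_m-s_{m-1}\|$, we get $a\le4\|u\|+a/50$. Both estimates follow. $\square$

A sequence with properties (a) and (b) will be called *sparse*. The next lemma turns a positively null sequence into a convex set.

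**Lemma 2.** *Let $(g_n)$ be sparse and positively null, let $v$ be as in* (a)*, and put*

$$C_k:=\{z\in Z:\langle g_n,z\rangle\le0\text{ for all }n\ge k\}.$$

(i) *$C_k^\circ$ consists of the sums of the $w^*$-convergent series $\sum_{n\ge k}a_ng_n$ with bounded coefficients $a_n\ge0$.*

(ii) *$\bigcap_kC_k^\circ=\{0\}$, and $\bigcup_kC_k$ is dense in $Z$.*

(iii) *The origin is a boundary point of $C_1+v$, and $N(0;C_1+v)=\{0\}$.*

**Proof.** (i) Let $S_k$ be the convex cone of such sums. By (b),

$$|\langle u,z\rangle|\le3\|u\|\rho_k(z)\quad\text{for all }u\in S_k,\ z\in Z.\tag{5}$$

Consider a net $u^\nu=\sum_{n\ge k}a_n^\nu g_n$ in $S_k\cap\mathbb B_{Z^*}$ that converges weak\* to $u$. By (b), $a_n^\nu\in[0,5]$, so we may assume that $a_n^\nu\to a_n$ for every $n$. For $m\ge k$, the remainder $u^\nu-\sum_{n=k}^ma_n^\nu g_n$ belongs to $S_{m+1}$ and has norm at most $4$. Applying (5) and passing to the limit in $\nu$, we obtain

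$$\Big|\Big\langle u-\sum_{n=k}^ma_ng_n,z\Big\rangle\Big|\le12\rho_{m+1}(z).$$

The right-hand side tends to zero as $m\to\infty$, so $u\in S_k$. By the Krein–Šmulian theorem, $S_k$ is $w^*$-closed. It is therefore the $w^*$-closure of $\operatorname{cone}\{g_n:n\ge k\}$, which is $C_k^\circ$ by the bipolar theorem.

(ii) The first assertion follows from (5). It says that the convex cone $\bigcup_kC_k$ has trivial polar, so this cone is dense.

(iii) Let $z\in C_k$. For small $s>0$, property (a) gives $\langle g_n,sz-v\rangle\le0$ for all $n$, that is, $sz\in C_1+v$. Thus $0\in C_1+v$, and the normal cone there is trivial by (ii). The origin is not an interior point because $\sigma_{C_1+v}(g_n)=\langle g_n,v\rangle\to0$. $\square$

**Lemma 3.** *A sequence $(g_n)$ of unit vectors in $Z^*$ has a positively null subsequence in each of the following cases.*

(i) *$\sigma_M(g_n)\to0$ for some convex set $M\ni0$ with $N(0;M)=\{0\}$.*

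(ii) *$(g_n)$ is $w^*$-null, and $Z$ is separable for the seminorm*
$$|z|:=\sup\{\langle u,z\rangle:u\in\operatorname{span}\{g_n:n\ge 1\},\ \|u\|\le1\}.$$

**Proof.** (i) A bounded sequence $(u_k)$ with $\sigma_M(u_k)\to0$ is $w^*$-null, since all its $w^*$-cluster points lie in $N(0;M)$. In particular $(g_n)$ is $w^*$-null. Pass to a sparse subsequence with $\sigma_M(g_n)\le2^{-n}$. If $u_k\in\operatorname{cone}\{g_n:n\ge k\}$ and $\|u_k\|\le1$, then (b) gives $0\le\sigma_M(u_k)\le5\sum_{n\ge k}2^{-n}$. Hence $(u_k)$ is $w^*$-null.

(ii) Let $(z_j)$ be dense for $|\cdot|$. Pass to a sparse subsequence with $|\langle g_n,z_j\rangle|\le2^{-n}$ for $j\le n$. By (b),

$$\rho_k(z)\le|z-z_j|+5\sum_{n\ge k}2^{-n}\quad\text{for }k\ge j,$$

so $\rho_k(z)\to0$. $\square$

We now prove that positively null sequences always exist. We shall use three known results.

- If $Z$ contains an isomorphic copy of $\ell_1$, then $Z^*$ contains a copy of $L_1[0,1]$, and hence of $\ell_2$ (Pełczyński [20]).
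- If $Z$ contains no copy of $\ell_1$, then every infinite-dimensional closed subspace of $Z^*$ contains a $w^*$-null sequence of unit vectors (Hagler and Johnson [15]).
- If $Z$ has finite codimension in its bidual, then so does every closed subspace of $Z^*$ in its own bidual (Civin and Yood [21]).

**Theorem 4.** *If $Z$ is infinite-dimensional, then $Z^*$ contains a positively null sequence $(g_n)$. If $Z$ is not reflexive, the sequence can be chosen so that $\langle G,g_n\rangle\to0$ for some $G\in Z^{**}\setminus Z$.*

**Proof.** We distinguish two cases.

*Case 1: $Z^*$ has an infinite-dimensional closed subspace $E$ with separable dual.* The ball of $E$ is weakly metrizable, so its unit sphere contains a weakly null sequence. Restriction maps $Z$ into the separable space $E^*$, and Lemma 3(ii) yields a positively null subsequence. As it is weakly null, the second assertion holds with any $G$.

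*Case 2: $Z^*$ has no such subspace.* Then $Z$ contains no copy of $\ell_1$, by Pełczyński's theorem. Moreover $\dim Z^{**}/Z=\infty$. Otherwise the separable closed subspaces of $Z^*$ would have separable biduals, and so separable duals.

We claim that $Z^*$ contains a $w^*$-null sequence that is not weakly null. Since $Z^*$ is not reflexive, the Eberlein–Šmulian theorem and Rosenthal's $\ell_1$ theorem leave two possibilities. If $Z^*$ has a weakly Cauchy sequence that is not weakly convergent, we subtract from it its weak\* limit. If $Z^*$ contains a copy of $\ell_1$, the Hagler–Johnson theorem gives a $w^*$-null sequence of unit vectors in that copy, and it is not weakly null by Schur's theorem. This proves the claim.

After extracting a subsequence and normalizing, we have a $w^*$-null sequence of unit vectors $g_n$ and some $G_0\in Z^{**}$ with $\langle G_0,g_n\rangle\ge1$ for all $n$. Let $u=\sum_{n\ge k}a_ng_n$ be a finite sum with $a_n\ge0$ and $\|u\|\le1$. The sign of the coefficients gives

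$$\sum_na_n\le\langle G_0,u\rangle\le\|G_0\|.$$

Therefore $\rho_k(z)\le\|G_0\|\sup_{n\ge k}|\langle g_n,z\rangle|\to0$, and $(g_n)$ is positively null.

Finally, take $G_1\in Z^{**}\setminus(Z+\mathbb RG_0)$. Along a subsequence, $\langle G_0,g_n\rangle\to\alpha\ge1$ and $\langle G_1,g_n\rangle\to\beta$. Then $G:=\alpha G_1-\beta G_0$ is as required. $\square$

## 4. Some support and separation theory

### 4.1. Support points

**Definition 2.** A nonempty closed convex set $\Omega\subset Z$ is *conically normally compact* (CNC) if no positively null sequence satisfies $\sigma_\Omega(g_n)\to0$.

Since positively null sequences are $w^*$-null, this property is invariant under translations and passes to closed convex supersets. A cone $K$ is CNC exactly when $K^\circ$ contains no positively null sequence. For comparison, $K$ is SNC at the origin when $K^\circ$ contains no $w^*$-null sequence of unit vectors.

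**Theorem 5.** *For a nonempty closed convex set $\Omega\subset Z$, the following statements are equivalent:*

(i) *$\Omega$ is CNC.*

(ii) *The criterion* (1) *holds for every Banach space $Y$, every $\mathcal M:Z\rightrightarrows Y$ with closed convex graph, and every $(\widehat z,\widehat y)\in\operatorname{gph}\mathcal M$ such that $\mathcal M^{-1}(\widehat y)$ contains a translate of $\Omega$.*

(iii) *Every boundary point of every closed convex set containing $\Omega$ is a support point.*

(iv) *$\Omega$ can be separated from every closed convex set $C$ such that $\Omega\cap C\ne\emptyset$ and $0\notin\operatorname{int}(\Omega-C)$.*

**Proof.** (i) $\Rightarrow$ (ii) Suppose that (1) fails, with $\widehat z=0$, and put $M:=\operatorname{cl}\mathcal M^{-1}(\widehat y+\mathbb B_Y)$. By (3) and (4), $N(0;M)=\{0\}$ and there are points $z_n\notin M$ with $z_n\to0$. Separating $z_n$ from $M$ gives unit functionals $g_n$ with $0\le\sigma_M(g_n)\le\|z_n\|$. By Lemma 3(i), $M$ is not CNC. This contradicts (i), because $M$ contains a translate of $\Omega$.

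(ii) $\Rightarrow$ (iii) For a closed convex set $C\supset\Omega$, use the mapping into $\mathbb R$ with graph $C\times\{0\}$.

(ii) $\Rightarrow$ (iv) Use $\mathcal M(z):=C\cap(\Omega-z)$ at $(0,\widehat y)$, where $\widehat y\in\Omega\cap C$. Here $\mathcal M^{-1}(\widehat y)=\Omega-\widehat y$ and $\operatorname{dom}\mathcal M=\Omega-C$.

It remains to show that (iii) and (iv) both fail when (i) does. We may assume that $0\in\Omega$. Take a sparse positively null sequence with $\sigma_\Omega(g_n)\to0$ and put $S:=\Omega+C_1+v$, in the notation of Lemma 2. Then $N(0;S)=\{0\}$ by Lemma 2(iii), and $0\notin\operatorname{int}\operatorname{cl}S$ because $\sigma_S(g_n)\to0$. Hence $\operatorname{cl}S$ violates (iii), and $C:=-(C_1+v)$ violates (iv). $\square$

**Theorem 6.** *For a Banach space $Z$, the following statements are equivalent:*

(i) *$Z$ is finite-dimensional.*

(ii) *Every boundary point of every bounded closed convex subset of $Z$ is a support point.*

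(iii) *The criterion* (1) *holds for every mapping with closed convex graph from $Z$ into a Banach space.*

*Moreover, in any Banach space the closed affine hull of a CNC set has finite codimension.*

**Proof.** By Theorem 4, $\{0\}$ is CNC exactly when $\dim Z<\infty$, so Theorem 5 gives the equivalences. Boundedness in (ii) is harmless: intersecting a convex set with a ball centered at one of its boundary points keeps that point on the boundary and preserves the normal cone there.

If $Z_0$ is a closed subspace of infinite codimension, Theorem 4 applied to $Z/Z_0$ gives a positively null sequence that vanishes on $Z_0$. Hence no subset of a translate of $Z_0$ is CNC. $\square$

**Remark 1.** If $0$ is a boundary point of $C$ that is not a support point, the mappings with graphs $C\times\{0\}$ and $Z\times\{0\}$ have the same coderivative at the origin, and only the second is Lipschitz-like. So, on an infinite-dimensional space, no test that uses only the coderivative at the reference point can characterize the Lipschitz-like property, even for convex graphs.

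In weakly compactly generated spaces, which include the separable and the reflexive ones, CNC reduces to an interiority condition. The analogous statements for SNC sets come from [12,13].

**Proposition 7.** *A nonempty closed convex set $\Omega\subset Z$ is CNC if $\operatorname{int}(\Omega+L)\ne\emptyset$ for some finite-dimensional subspace $L$. The converse holds when $Z$ is weakly compactly generated.*

**Proof.** If $L$ exists, Baire's theorem shows that one of the closed sets $\Omega+m\mathbb B_L$ contains a ball $z_0+r\mathbb B_Z$ with $r>0$. For every unit functional $g$ we then have

$$r+\langle g,z_0\rangle\le\sigma_\Omega(g)+m\|g|_L\|.$$

This excludes $w^*$-null sequences of unit vectors with $\sigma_\Omega(g_n)\to0$.

Now let $Z$ be weakly compactly generated, let $0\in\Omega$, and suppose that no such $L$ exists. For every nonempty finite set $V$, the closed convex set $\Omega+\operatorname{conv}(V\cup-V)$ has empty interior. So, for every $\varepsilon>0$, some unit functional satisfies

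$$\sigma_\Omega(g)+\max_{z\in V}|\langle g,z\rangle|\le\varepsilon.$$

Thus $(0,0)$ lies in the $w^*$-closure of $\{(g,\sigma_\Omega(g)):\|g\|=1,\ \sigma_\Omega(g)\le1\}$. By the Amir–Lindenstrauss theorem, the balls of $(Z\times\mathbb R)^*$ are Eberlein compacta, so closure points of bounded sets are limits of sequences. We obtain a $w^*$-null sequence of unit vectors with $\sigma_\Omega(g_n)\to0$.

The quotient $Z/\bigcap_n\ker g_n$ is generated by a weakly compact set, which is metrizable because countably many functionals separate its points. The quotient is therefore separable, and Lemma 3(ii) shows that $\Omega$ is not CNC. $\square$

### 4.2. Separation of disjoint sets

**Theorem 8.** *Let $Z$ be a Banach space.*

(i) *If $Z$ is infinite-dimensional, it contains a closed half-line and a nonempty closed convex set that are disjoint and cannot be separated.*

(ii) *$Z$ is reflexive if and only if any two disjoint nonempty bounded closed convex subsets of $Z$ can be separated.*

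**Proof.** In a reflexive space, the separation in (ii) follows from weak compactness. For the other assertions we first find a positively null sequence $(g_n)$, a bounded sequence $(f_n)$ in $Z^*$, and points $x_m\in Z$ such that, with $H:=\operatorname{cl}\operatorname{conv}\{x_m:m\ge1\}$,

$$\langle f_n,x_m\rangle\ge1\quad(n\le m),\qquad\langle f_n,x_m\rangle\ge0\quad(n>m),\tag{6}$$

$$\langle f_n,x\rangle\to0\quad(x\in H),\qquad\sup_m|\langle g_n,x_m\rangle|\to0.\tag{7}$$

For (i), take $e\in Z$ and $f\in Z^*$ with $\langle f,e\rangle=1$. Put $x_m:=me$ and $f_n:=f/n$, and obtain $(g_n)$ by applying Theorem 4 to $Z/\mathbb Re$. Here $H$ is a half-line.

For (ii), let $Z$ be nonreflexive and take $(g_n)$ and $G$ from Theorem 4. Scale $G$ so that $\operatorname{dist}(G,Z)>1$, and put $R:=\|G\|$. Define $J:Z\to c_0$ by $Jz:=(\langle g_n,z\rangle)_n$, so that $y:=J^{**}G$ belongs to $c_0$. If $U$ is a convex $w^*$-neighborhood of $G$, Goldstine's theorem places $y$ in the weak closure of the convex set $J(U\cap R\mathbb B_Z)$, and hence in its norm closure.

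We now use the triangular construction of James [22]. Given $x_1,\dots,x_{m-1}$, the distance from $G$ to their span exceeds $1$. So some $f_m\in\mathbb B_{Z^*}$ vanishes at these points and satisfies $\langle G,f_m\rangle>1$. By the preceding paragraph, there is $x_m\in R\mathbb B_Z$ with

$$\langle f_n,x_m\rangle>1\quad(n\le m),\qquad\|Jx_m-y\|\le1/m.$$

Then (6) holds. The first part of (7) holds because $(f_n)$ is bounded and eventually vanishes at each $x_m$. The second holds because $\{Jx_m\}$ is relatively compact in $c_0$. Here $H\subset R\mathbb B_Z$.

The rest of the proof is common to both cases. Leaving $(f_n)$ and $(x_m)$ unchanged, replace $(g_n)$ by a sparse subsequence such that $|\langle g_n,x\rangle|\le\varepsilon_n:=8^{-n}$ on $H$. Put

$$h_n:=g_n-4\varepsilon_nf_n,\qquad C:=\{z\in Z:\langle h_n,z\rangle\le-2\varepsilon_n\text{ for all }n\}.$$

If $x\in H$, then $\langle h_n,x\rangle\ge-\varepsilon_n(1+4\langle f_n,x\rangle)>-2\varepsilon_n$ for large $n$. Hence $C\cap H=\emptyset$. On the other hand, (6) gives

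$$\langle h_n,x_m\rangle\le-3\varepsilon_n\quad(n\le m),\qquad\langle h_n,x_m\rangle\le\varepsilon_n\quad(n>m).\tag{8}$$

Let $w=z-\delta v$ with $z\in\bigcup_kC_k$ and $\delta>0$. By Lemma 2, these vectors are dense in $Z$. By (a) and the boundedness of $(f_n)$, there is $n_0$ such that

$$\langle h_n,w\rangle\le-\delta4^{-n}/16\quad(n\ge n_0).$$

Choose $s>0$ with $s\|w\|\le1$ and $s\langle h_n,w\rangle\le\varepsilon_n$ for $n<n_0$. Then choose $m\ge n_0$ with $3\varepsilon_n\le s\delta4^{-n}/16$ for all $n>m$. By (8), $x_m+sw\in C$.

Consequently, a functional $g$ with $\sup_Cg\le\inf_Hg$ is nonpositive on a dense set, so $g=0$. In case (ii) the points $x_m+sw$ lie in $(R+1)\mathbb B_Z$, and we may replace $C$ by its intersection with this ball. $\square$

## 5. The criterion for the primal feasible set mapping

Suppose that the optimal value $v_P$ of $P$ is finite. A *Fritz John multiplier* is a nonzero pair $(\lambda,\mu)\in\mathbb R_+\times(-K^\circ)$ such that

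$$A^*\mu\in\lambda\overline c^*-Q^\circ,\qquad\langle\mu,\overline b\rangle=\lambda v_P.\tag{9}$$

For $\lambda=1$ this means that $\mu$ solves $D$ and that there is no duality gap.

**Theorem 9.** *For a closed convex cone $K\subset Z$, the following statements are equivalent:*

(i) *$K^\circ$ contains no positively null sequence.*

(ii) *If $K\subset K_1\subset K_2\subset\cdots$ are closed convex cones with dense union, then $K_k=Z$ for some $k$.*

(iii) *For all $X$, $Q$, $A$, $\overline b$ and $\widehat x\in\mathcal F_P(0)$, the mapping $\mathcal F_P$ is Lipschitz-like around $(0,\widehat x)$ if and only if $D^*\mathcal F_P(0,\widehat x)(0)=\{0\}$.*

(iv) *Every problem $P$ with constraint cone $K$ and finite optimal value has a Fritz John multiplier.*

*If* (i) *fails, then* (iii) *fails with $X=Z$ and $A$ the identity, and* (iv) *fails for a solvable problem with $X=Z\times\mathbb R$.*

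**Proof.** Note that $\operatorname{dom}\mathcal F_P=A(Q)+K-\overline b$.

(i) $\Rightarrow$ (ii) Suppose that all the $K_k$ differ from $Z$, and pick unit vectors $g_k\in K_k^\circ\subset K^\circ$. A bounded sequence $u_k\in\operatorname{cone}\{g_n:n\ge k\}\subset K_k^\circ$ satisfies $\limsup_k\langle u_k,z\rangle\le0$ on a dense set, and hence for all $z$. It is therefore $w^*$-null, so $(g_k)$ is positively null.

(i) $\Rightarrow$ (iii) Apply Theorem 5, since $\mathcal F_P^{-1}(\widehat x)=A\widehat x-\overline b+K$.

(iii) $\Rightarrow$ (iv) If there is a nonzero $g\in N(0;\operatorname{dom}\mathcal F_P)$, then $g\in K^\circ$, $A^*g\in Q^\circ$ and $\langle g,\overline b\rangle=0$. Thus $(0,-g)$ is a multiplier.

Otherwise $\mathcal F_P$ is Lipschitz-like around $(0,\widehat x)$ for any feasible $\widehat x$. The optimal value is then a concave function of $b$ that is finite at $0$ and bounded below near $0$. So it has a supergradient $\mu$ at $0$, which means that

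$$\langle\overline c^*,x\rangle\le v_P+\langle\mu,Ax+z-\overline b\rangle\quad\text{for all }x\in Q,\ z\in K.$$

Hence $\mu$ is feasible for $D$ and $\langle\mu,\overline b\rangle\le v_P$. Weak duality gives equality, so $(1,\mu)$ is a multiplier.

Now suppose that (i) fails. Take a sparse positively null sequence in $K^\circ$ and use the notation of Lemma 2, so that $K\subset C_1$. The cones $C_k$ violate (ii). For $X=Z$, $A$ the identity, $Q=C_1$ and $\widehat x=\overline b=-v$, we have $\operatorname{dom}\mathcal F_P=C_1+v$. Thus (iii) fails by Lemma 2(iii).

To violate (iv), keep $\overline b=-v$ and put

$$\eta_n:=\langle g_n,v\rangle,\qquad t_n(z):=-\langle g_n,z\rangle/\eta_n.$$

Then $t_n(\overline b)=1$ and $C_1=\{z:t_n(z)\ge0\text{ for all }n\}$. Define

$$\varphi(z):=\sum_{n\ge1}n\eta_n\min\{t_n(z),2t_1(z)\},\qquad z\in C_1.$$

By (a), the series converges uniformly on bounded subsets of $C_1$. So $\varphi$ is continuous, concave and positively homogeneous, and

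$$Q:=\{(z,r)\in C_1\times\mathbb R:r\le\varphi(z)\}$$

is a closed convex cone. Consider the problem of maximizing $r$ subject to $(z,r)\in Q$ and $\overline b-z\in K$. Its feasible points satisfy $t_n(z)\le1$ for all $n$, so $(\overline b,\varphi(\overline b))$ is optimal. A pair $(\lambda,\mu)$ with $\lambda\ge0$ satisfying (9) would give

$$\lambda(\varphi(z)-\varphi(\overline b))\le\langle\mu,z-\overline b\rangle\quad\text{for all }z\in C_1.\tag{10}$$

Fix $m\ge1$ and $h\in C_{m+1}$, and let $z=\overline b+sh$ with $s>0$ small. Then $t_n(z)\in[3/4,5/4]$ for $n\le m$, and $t_n(z)\ge1$ for $n>m$. Hence $z\in C_1$ and

$$\varphi(z)-\varphi(\overline b)\ge-s\sum_{n\le m}n\langle g_n,h\rangle.$$

Together with (10), this yields

$$-\mu-\lambda\sum_{n\le m}ng_n\in C_{m+1}^\circ.$$

By Lemma 2(i), $-\mu$ is the sum of a $w^*$-convergent series in the $g_n$ with bounded coefficients, the $m$th of which is $\lambda m$. Property (b) gives $\lambda m\le5\|\mu\|$. As $m$ is arbitrary, $\lambda=0$. Then $-\mu\in\bigcap_mC_{m+1}^\circ=\{0\}$, so no multiplier exists. $\square$

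Theorem 6 and Proposition 7 now give the following.

**Corollary 10.** *For equality constraints, that is, for $K=\{0\}$, the statements of Theorem 9 hold if and only if $\dim Z<\infty$. If $Z$ is weakly compactly generated, they hold for a cone $K$ if and only if $\operatorname{int}(K+L)\ne\emptyset$ for some finite-dimensional subspace $L$.*

Outside weakly compactly generated spaces, neither interiority nor SNC is necessary.

**Example 1** (*A CNC cone that is not SNC*). Let $\Phi(0)=0$ and $\Phi(t)=e^{-1/t}$ for $0<t\le1/2$, and continue $\Phi$ along its tangent line. Let $Z$ be the Orlicz sequence space with unit ball $\{z:\sum_i\Phi(|z_i|)\le1\}$, and let $K$ be its positive cone. Since $Z\subset c_0$, the coordinate functionals are $w^*$-null. They are positive and have equal norms, so $K$ is not SNC.

We show that no $w^*$-null sequence $(g_n)$ of positive unit functionals is positively null. For a positive functional $u$, put $\gamma(u):=(\langle u,e_i\rangle)_i$, where the $e_i$ are the coordinate vectors. The indicator of a set of $m\ge8$ indices has norm $\log m$, and therefore $\gamma(u)\in c_0$.

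*Step 1.* There are unit vectors $u_k\in\operatorname{cone}\{g_n:n\ge k\}$ with $\|\gamma(u_k)\|_\infty\to0$. This is clear if $\liminf_n\|\gamma(g_n)\|_\infty=0$. Otherwise, note that $(\gamma(g_n))$ is bounded in $c_0$ and tends to zero coordinatewise. A gliding hump argument gives a subsequence, distinct indices $i_n$, and $\eta>0$ such that

$$\langle g_n,e_{i_n}\rangle\ge\eta,\qquad\sup_i\sum_n\langle g_n,e_i\rangle<\infty.$$

For $k\ge8$, the sum $g_k+\dots+g_{2k-1}$ has norm at least $\eta k/\log k$. Normalizing these sums gives the $u_k$.

*Step 2.* Choose $z_k\in K\cap\mathbb B_Z$ with $\langle u_k,z_k\rangle\ge3/4$. For $j\ge1$, at most $e^{j+1}$ coordinates of $z_k$ exceed $1/(j+1)$, and each is at most $\Phi^{-1}(1)$. By Step 1 there are $k_1<k_2<\cdots$ such that setting these coordinates of $z_{k_j}$ to zero leaves a vector $y_j$ with $\langle u_{k_j},y_j\rangle\ge1/2$.

For $t\le1/(j+1)$ we have $\Phi(t/2)=\Phi(t)^2\le2^{-j}\Phi(t)$. Hence the coordinatewise supremum $y:=\frac12\sup_jy_j$ belongs to $\mathbb B_Z$. Since $\langle u_{k_j},y\rangle\ge1/4$, the sequence $(u_k)$ is not $w^*$-null.

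Thus the coderivative criterion and the Fritz John rule hold for all programs over $K$.

## 6. The criterion for the dual feasible set mapping

### 6.1. Characterization of the admissible cones

The parameter space is now $X^*$. We call a sequence in $X$ *positively null* if it is so in $X^{**}$. This means that its terms have norm one and that bounded nonnegative combinations of its tails tend weakly to zero. The weak\* compactness of bounded sets of dual variables allows us to look for the obstruction in $Q$ itself, rather than in its weak\* closure in $X^{**}$.

**Theorem 11.** *For a closed convex cone $Q\subset X$, the following statements are equivalent:*

(i) *$Q$ contains no positively null sequence.*

(ii) *For all $Z$, $K$, $A$, $\overline c^*$ and $\widehat\mu\in\mathcal F_D(0)$, the mapping $\mathcal F_D$ is Lipschitz-like around $(0,\widehat\mu)$ if and only if $D^*\mathcal F_D(0,\widehat\mu)(0)=\{0\}$.*

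(iii) *Statement* (ii) *holds whenever $Z=\ell_\infty(T)$, $K=\ell_\infty(T)_+$ and $Ax=(\langle a_t^*,x\rangle)_{t\in T}$, where $T$ is any set and $(a_t^*)_{t\in T}$ is bounded in $X^*$.*

(iv) *Every $w^*$-closed convex subset of $X^*$ containing $Q^\circ$ is supported at each of its boundary points by a nonzero element of $X^{**}$.*

**Proof.** Assume (i). Let $M\subset X^*$ be a $w^*$-closed convex set that contains a translate of $Q^\circ$ and has $0$ as a boundary point. We claim that $N(0;M)\ne\{0\}$. Separating $M$ in the weak\* topology from points that tend to $0$ gives unit vectors $q_n\in X$ with $\sigma_M(q_n)$ finite and tending to zero. Each $q_n$ is bounded above on $Q^\circ$, so $q_n\in Q$. If the normal cone were trivial, Lemma 3(i) would contradict (i).

The claim gives (iv) by translation. For (ii), observe that

$$M:=\mathcal F_D^{-1}(\widehat\mu+\mathbb B_{Z^*})=A^*\big((-K^\circ)\cap(\widehat\mu+\mathbb B_{Z^*})\big)-\overline c^*+Q^\circ$$

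is the sum of a $w^*$-compact set and a $w^*$-closed one, and is therefore $w^*$-closed. If $\mathcal F_D$ is not Lipschitz-like around $(0,\widehat\mu)$, then $0$ is a boundary point of $M$ by (4). The claim and (3) give $D^*\mathcal F_D(0,\widehat\mu)(0)\ne\{0\}$. This proves (ii), and hence (iii).

Conversely, let $(q_n)$ be a sparse positively null sequence in $Q$. Apply Lemma 2 in the space $X^*$. The cone $C_1$ is $w^*$-closed and $Q^\circ\subset C_1\subset C_1+v$, so $C_1+v$ violates (iv).

Now take $T:=C_1\cap\mathbb B_{X^*}$ and $a_t^*:=t$. The Dirac measures satisfy $A^*\delta_t=t$, while $\langle A^*\mu,q_n\rangle=\langle\mu,Aq_n\rangle\le0$ for every $\mu\ge0$. Thus $A^*$ maps the positive cone of $\ell_\infty(T)^*$ onto $C_1$. With $\overline c^*:=-v\in T$ and $\widehat\mu:=\delta_{-v}$, we get $\widehat\mu\in\mathcal F_D(0)$ and $\operatorname{dom}\mathcal F_D=C_1+v$. By Lemma 2(iii), statement (iii) fails. $\square$

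We call $Q$ *admissible* if it satisfies the statements of Theorem 11. The counterexample in [5, Remark 5] reflects the fact that the unit vector basis of $c_0$ is positively null.

### 6.2. Admissible cones in some classes of spaces

Recall that $X$ is *Asplund* if all its separable subspaces have separable duals. The next result shows that the hypothesis used in [5] cannot be weakened for pointed cones in reflexive spaces.

**Proposition 12.** *If $X$ is Asplund, then $Q$ is admissible if and only if there are $x_1^*,\dots,x_m^*\in X^*$ such that*

$$\|q\|\le\max_i|\langle x_i^*,q\rangle|\quad\text{for all }q\in Q.\tag{11}$$

*If $X$ is reflexive and $Q\cap(-Q)=\{0\}$, then $Q$ is admissible if and only if* (2) *holds.*

**Proof.** Condition (11) excludes weakly null sequences of unit vectors in $Q$. If no finite family satisfies (11), then $0$ lies in the weak closure of $\{q\in Q:\|q\|=1\}$. By Kaplansky's theorem, it lies in the weak closure of a countable subset. The closed span of this subset has separable dual, so the subset contains a weakly null sequence. Lemma 3(ii) gives a positively null subsequence.

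Clearly (2) implies (11). Conversely, let $X$ be reflexive and $Q$ pointed, assume (11), and put $\pi x:=(\langle x_i^*,x\rangle)_i\in\mathbb R^m$. By (11) and weak compactness, $\pi(Q)$ is closed. It is also pointed: if $q,q'\in Q$ and $\pi q=-\pi q'$, then (11) gives $q+q'=0$, whence $q=0$. So some linear functional on $\mathbb R^m$ majorizes the maximum norm on $\pi(Q)$. Its composition with $\pi$ satisfies (2). $\square$

In spaces that are rich in copies of $\ell_1$, admissibility is much weaker than (2).

**Theorem 13.**

(i) *The positive cone of a Banach lattice $X$ is admissible if and only if the closed span of every sequence of pairwise disjoint nonzero positive vectors contains a copy of $\ell_1$.*

(ii) *Let $X$ have an unconditional basis. Then all closed convex cones in $X$ are admissible if and only if every infinite-dimensional closed subspace of $X$ contains a copy of $\ell_1$.*

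**Proof.** For a normalized unconditional basic sequence, we have

$$\text{positively null}\iff\text{shrinking}\iff\text{its closed span contains no copy of }\ell_1.\tag{12}$$

The first equivalence follows by splitting a linear combination according to the signs of its coefficients, since unconditionality bounds both parts. The second is James's theorem [18, Theorem 1.c.9].

(i) Disjoint sequences of nonzero vectors are unconditional, so (12) shows that the condition is necessary.

Assume now that it holds. Then $X$ has no disjoint positive sequence equivalent to the basis of $c_0$, so its norm is order continuous. In such a lattice, positive, order bounded, weakly null sequences are norm null; see [23, Section 4.1] for both facts.

Suppose that $(q_n)$ is a positively null sequence of positive vectors. For fixed $m$, the sequence $(q_n\wedge q_m)_n$ is positive, order bounded and weakly null. Hence we may pass to a subsequence with $\|q_n\wedge q_m\|\le4^{-n-m}$ for $n\ne m$. As in the Kadec–Pełczyński disjointification, put

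$$d_n:=\Big(q_n-\sum_{m\ne n}q_n\wedge q_m\Big)^+.$$

These vectors are pairwise disjoint, because $d_n\le(q_n-q_m)^+$ for $m\ne n$. Moreover $\|q_n-d_n\|\le4^{-n}/3$. By the principle of small perturbations, $(q_n)$ is equivalent to $(d_n)$. It is therefore unconditional and its closed span contains $\ell_1$, contradicting (12).

(ii) We use the Bessaga–Pełczyński selection principle. A positively null sequence has a subsequence equivalent to a block basis. This subsequence is unconditional, so by (12) it spans an infinite-dimensional subspace without $\ell_1$. Conversely, such a subspace contains a normalized unconditional basic sequence. It is positively null by (12), and then $Q=X$ is not admissible. $\square$

**Example 2.** Let $X$ be the Lorentz sequence space with norm $\|x\|=\sum_nx_n^{\downarrow}/n$, where $(x_n^{\downarrow})$ is the decreasing rearrangement of $(|x_n|)$. It has an unconditional basis, and every infinite-dimensional closed subspace contains $\ell_1$ [18, Proposition 4.e.3]. By Theorem 13(ii), the criterion for $\mathcal F_D$ holds for every closed convex cone $Q\subset X$ and all data.

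Yet the unit vector basis of $X$ is weakly null, since a sum of $m$ distinct basis vectors has norm at most $1+\log m$. So the positive cone of $X$ satisfies neither (2) nor (11), and its polar is not SNC. By contrast, Theorem 13(i) shows that the positive cones of $c_0$, $C[0,1]$ and $L_p[0,1]$, $1<p\le\infty$, are not admissible.

**Remark 2.** Equality constraints thus behave differently on the two sides of the pair. For the primal systems $Ax=\overline b+b$, $x\in Q$, the criterion fails for some data in every infinite-dimensional parameter space. For the dual systems $A^*\mu=\overline c^*+c^*$, $\mu\in-K^\circ$, it holds for all data when $X$ is $\ell_1$ or the space of Example 2.
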